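# Complexity Penalized Support Estimation with Few Split Directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how accurately a tree can estimate the support of a uniform density in $\mathbf R^d$ when it may split in only $K$ directions. We consider star shaped supports whose boundary has Hölder index $s\in[s_0,2]$, where $s_0>0$ is fixed in advance. We construct a set of directions and a penalized excess mass estimator, computable in polynomial time for fixed $d$ and $s_0$, and bound its risk in terms of $n$ and $K$. For $s>1$ the bound has $d$ regimes, with exponents given by sums of harmonic numbers. When the Hölder radius is large enough, the bound is sharp for this estimator up to logarithmic factors. Under the same condition, no union of $D$ non-overlapping polyhedra with $K$ facet directions improves on it by more than such factors, in terms of error plus $D/n$. This holds even when the directions are chosen from the data.

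**Mathematics Subject Classifications:** 62G07, 62G20, 41A46

**Key Words:** adaptive estimation, excess mass, oblique splits, star shaped sets, tree structured estimators.

**Short title:** Few Split Directions

## 1 Introduction

We will study how the accuracy of a tree structured support estimator depends on the number of directions in which it may split. Klemelä (2004) minimized a complexity penalized excess mass over two libraries of sets. His block estimator splits in the $d$ coordinate directions, and is designed for boundary fragments of Hölder index $s\le1$. His planar half block estimator adds a final skew split, taken from a set of directions which grows polynomially with the sample size $n$, and is designed for star shaped sets with $1<s\le2$. What can be done between these extremes, with $K$ directions, and how should the directions be chosen and used?

The number $K$ has a direct meaning in quality control, one of the intended applications of these estimators. An acceptance region with $K$ split directions is a rule which monitors $K$ linear statistics and compares them with thresholds.

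Earlier work on trees for set estimation and related problems falls into three groups:

1. trees with splits parallel to the axes,
2. trees with a final split from a rich dictionary,
3. trees in rotated or sheared coordinates.

The first group includes Donoho (1997), Scott and Nowak (2006), Blanchard, Schäfer, Rozenholc and Müller (2007), Chatterjee and Goswami (2021), and Xu, Ghosh and Tan (2026). The second includes the wedgelets of Donoho (1999), the surflets of Chandrasekaran, Wakin, Baron and Baraniuk (2009), and the decorated trees of Binev, Cohen, Dahmen and DeVore (2014). There the dictionary is made so fine that it does not limit the rate. The third includes the rotation ensembles of Blaser and Fryzlewicz (2016) and the oblique trees studied by Cattaneo, Chandak and Klusowski (2024).

Our construction is closest to the planar directionlets of Velisavljević, Beferull-Lozano, Vetterli and Dragotti (2006). From them we take the idea of segmenting the domain and refining each segment anisotropically in its own sheared coordinates. We are not aware of earlier matching upper and lower bounds in terms of the number of directions.

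For uniform densities on star shaped sets with $1<s\le2$, our estimator has the rate, up to logarithmic factors,

$$\max_{0\le l\le d-1}\ \big(nK^{p_l}\big)^{-s/(s+d-1+l(s-1))},\qquad p_l=\sum_{i=1}^{l}\sum_{j=1}^{i}\frac1{d-j}.$$

For $s_0\le s\le1$ the rate is $\max\{n^{-s/(s+d-1)},(nK)^{-s/d}\}$. We prove matching lower bounds when the Hölder radius is large enough. One concerns error plus complexity for arbitrary polyhedral estimates, and one concerns the error of our estimator for any value of the smoothing parameter.

For $d\ge3$ and $s>1$ the obvious ways of using the directions turn out to be wasteful. One skew split per cell, or one of $K$ rotations per cell, cannot bring error plus complexity essentially below $(nK)^{-1/d}$. Our cells combine up to $d-1$ skew directions, each correcting the error left by the previous ones. For small $K$ this gives $(nK^{d-1})^{-1/d}$.

Section 2 defines the estimator, Section 3 states the theorems, Section 4 gives examples, and Section 5 contains the proofs.

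We write $\operatorname{mes}$ for Lebesgue measure, $d_1(A,B)=\operatorname{mes}(A\Delta B)$, and $\bar x=x/\|x\|$. The empirical measure is $P_n$ and the standard basis is $e_1,\dots,e_d$, with $d\ge2$. Positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, may depend on the fixed parameters $d,s,L,T,\lambda,C_\alpha$ only. Partitions are understood up to null sets.

## 2 Definition of the estimator

Let $X_1,\dots,X_n$ be iid observations in $R=[0,1]^d$.

### 2.1 Frame estimator

**Set of directions.** Let $M\ge1$ be an integer and put $q_j=\lceil M^{1/(j-1)}\rceil$ for $j=2,\dots,d$. Let $U_M$ consist of the vectors $u\in[-1,1]^d$ such that, for some $j$,

- at most $j$ coordinates of $u$ are nonzero,
- one coordinate equals $1$,
- all coordinates are multiples of $1/q_j$.

Thus sparser vectors lie on finer grids. The set $U_M$ contains $e_1,\dots,e_d$, and the number of its directions is $K\asymp M$.

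A *frame* is a $d\times d$ matrix $F$ with rows in $U_M$ and $|\det F|=1$. Every frame maps $R$ into $R'=[-d,d]^d$.

**Set of partitions.** Put $J=\lceil\log_2n\rceil$ and fix an integer $T\ge1$. A cell with label $(B_0;F_1,B_1;\dots;F_k,B_k)$, where the $B_i$ are rectangles and the $F_i$ are frames, is the set

$$B_0\cap F_1^{-1}B_1\cap\dots\cap F_k^{-1}B_k .$$

Empty cells are allowed.

**Definition 1** *The set $\mathbb P_n$ consists of the partitions obtained from the single cell $B_0=R$ by repeating the following operations on cells.*

1. *Dyadic split: halve a side of the last rectangle $B_k$, provided that this side has been halved fewer than $J$ times.*
2. *Change of frame: if $k<T$, append a frame $F_{k+1}$ and the rectangle $B_{k+1}=R'$ to the label.*
3. *Skew split: divide the cell by a hyperplane $u\cdot x=z$, with $u\in U_M$ and $z\in2^{-J}\mathbf Z$. No further operations are applied to the two parts.*

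All cells are convex polytopes whose facet directions belong to $U_M$.

**The estimator.** For $\mathcal P\in\mathbb P_n$ and markers $W\in\{0,1\}^{\mathcal P}$, let $A(\mathcal P,W)$ be the union of the cells marked with $1$, and let $D(W)$ be their number. As in Klemelä (2004), unmarked cells are not counted. The *frame estimator* $\hat A_n$ is the set $A(\mathcal P,W)$ given by a minimizer of

$$-P_n(A(\mathcal P,W))+\lambda\operatorname{mes}(A(\mathcal P,W))+\alpha D(W),\tag{1}$$

where $0<\lambda<1$ and $\alpha>0$. We denote its number of marked cells by $\hat D$.

### 2.2 Solving the minimization problem

The criterion is additive over cells, so dynamic programming applies. The value of a labelled cell is the smallest of the following: zero, the cost of marking the cell, the cost of marking one part of a skew split, the value after a change of frame, and the sum of the two values after a dyadic split.

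Cells without observations have value zero and need not be visited. An observation belongs to $O(M^{dT}(J+1)^{d(T+1)})$ labelled cells; compare Blanchard et al. (2007). For a skew split it suffices to try the offsets adjacent to an observation. The number of facets of a cell is bounded, so its volume takes a bounded number of arithmetic operations. For fixed $d$ and $T$ the total is $O(nM^{dT+1}\log^Cn)$ operations.

## 3 Rates of convergence

Let $h$ be a function on the unit sphere with $0.1\le h\le1/2$, extended by $h(x)=h(\bar x)$. We require, for all unit vectors $u,u'$,

$$|h(u)-h(u')|\le L\|u-u'\|^s\quad\text{if }0<s\le1,$$

$$\|\nabla h(u)-\nabla h(u')\|\le L\|u-u'\|^{s-1}\quad\text{if }1<s\le2.$$

Let $\mathcal S_s$ be the class of the sets $S=\{\mu+ru:\|u\|=1,\ 0\le r\le h(u)\}$ which are contained in $R$. The centre $\mu$ is unknown. The observations are uniform on $S$.

Put $\kappa_0=p_0=0$ and, for $1\le l\le d-1$,

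$$\kappa_l=\frac1{d-1}+\dots+\frac1{d-l},\qquad p_l=\kappa_1+\dots+\kappa_l .$$

The quantity $p_{l-1}+(d-l)\kappa_l$ equals $1$ at $l=1$ and increases by $1$ at each step. Hence

$$(d-l)p_l=l+(d-l-1)p_{l-1},\qquad p_{d-1}=d-1.\tag{2}$$

For $0<\alpha\le1$ and $K\ge1$ define

$$\psi(\alpha,K)=\begin{cases}\max\big\{\alpha^{s/(s+d-1)},\ (\alpha/K)^{s/d}\big\},&0<s\le1,\\[4pt] \displaystyle\max_{0\le l\le d-1}\big(\alpha K^{-p_l}\big)^{s/(s+d-1+l(s-1))},&1<s\le2.\end{cases}$$

### 3.1 Upper bound

**Theorem 1** *Let $1/(T+1)\le s\le2$ and $0<\lambda<1$. Let $\alpha=C_\alpha n^{-1}\log n$, where $C_\alpha$ exceeds a constant depending only on $d,T,\lambda$. Then, for $n\ge3$ and $1\le M\le n$,*

$$\sup_{S\in\mathcal S_s}E_S\,d_1(\hat A_n,S)\le C\,\psi\Big(\frac{\log n}{n},M\Big).$$

**Remark 1.** The estimator does not depend on $s$ or $L$. A single change of frame covers $1/2\le s\le2$. The construction in the proof is local, so the theorem also holds for a union of a bounded number of sets from $\mathcal S_s$ whose mutual distances are bounded below.

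**Remark 2.** The minimax rate for Hölder boundaries is $n^{-s/(s+d-1)}$; see Korostelev and Tsybakov (1993), Section 7.3. Theorem 1 gives $(\log n/n)^{s/(s+d-1)}$ as soon as $M\ge n^{k^*}$, where

$$k^*=\frac{1-s}{s+d-1}\quad(s\le1),\qquad k^*=\frac{(d-1)(s-1)}{s+d-1}\quad(s>1).$$

For $k<k^*$, the quantity $\psi(1/n,n^k)$ exceeds the minimax rate by a power of $n$.

### 3.2 Lower bounds

A restriction on directions alone cannot limit accuracy, because any estimate can be redrawn with very small cubes. We therefore bound the theoretical error-complexity $d_1(A,S)+\alpha D$ of Klemelä (2004).

A *$(D,K)$-set* is a union of $D$ convex polyhedra with disjoint interiors, whose defining half-spaces have altogether at most $K$ normal directions. The polyhedra need not come from a tree, and each may use all $K$ directions.

**Theorem 2** *Let $0<s\le2$ and $L\ge L_0$, where $L_0$ depends only on $d$. Let $0<\alpha\le1$.*

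*(i) For every $K\ge1$ there is $S\in\mathcal S_s$ such that, for all $D$ and all $(D,K)$-sets $A$,*

$$d_1(A,S)+\alpha D\ge c\,\psi(\alpha,K\log 3K).$$

*For $s\le1$ the factor $\log3K$ may be omitted.*

*(ii) Let $s>1$. For every $m\ge1$ there is $S\in\mathcal S_s$ with the following property. Take any $m$ systems of at most $d$ directions each. Let $A$ be a union of $D$ convex polyhedra with disjoint interiors, each using only the coordinate directions and those of one system. Then*

$$d_1(A,S)+\alpha D\ge c\Big(\frac{\alpha}{m\log^{d-1}3m}\Big)^{1/d}.$$

**Remark 3.** The set $S$ is chosen before the directions. The bounds therefore hold for every sample and for any data-dependent choice of directions. Lemma 6 shows that, for $1/(T+1)\le s\le2$ and $1/n\le\alpha\le1$, the fixed set $U_M$ achieves error-complexity $C\psi(\alpha,M)$. Thus, in the worst case, knowing the support saves at most a factor of order $\log 3K$ in the number of directions.

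**Remark 4.** Part (ii) covers the $d$-dimensional analogue of the half block estimator with $m$ skew directions. It also covers estimates pasted together, over rectangles, from block estimates in $m$ rotated coordinate systems.

For the frame estimator the lower bound holds for the error itself.

**Theorem 3** *Let $1/(T+1)\le s\le2$, $L\ge L_0$ and $0<\lambda<1$. For all sufficiently large $n$, all $1\le M\le n$ and every $\alpha>0$ there is $S\in\mathcal S_s$ such that, almost surely,*

$$d_1(\hat A_n,S)\ge c\,\psi(1/n,M)\,(\log3M)^{-2(d-1)}.$$

## 4 Examples

Take $K\asymp n^k$ and write the rate as $n^{-r}$, ignoring logarithmic factors.

The first example is the plane. Here

$$r=\min\Big\{\frac{s}{s+1},\ \frac{(1+k)\min(s,1)}2\Big\},\qquad k^*=\frac{|s-1|}{s+1}.$$

A bounded number of directions gives the minimax exponent only at $s=1$. A smoother boundary calls for cells which follow its tangent, and a rougher one for cells which follow the rays from the centre.

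The second example is $d=3$, $s=2$. Here $(p_1,p_2)=(1/2,2)$ and

$$r=\min\Big\{\frac{1+2k}3,\ \frac{2+k}5,\ \frac12\Big\},$$

with changes of regime at $k=1/7$ and $k=1/2$. The frame estimator reaches $r=3/7$ with $n^{1/7}$ directions. By Theorem 2(ii), half blocks need about $n^{2/7}$ directions or more to reach the same error-complexity.

The third example is $d=4$, $s=2$. Here $(p_1,p_2,p_3)=(1/3,7/6,3)$ and

$$r=\min\Big\{\frac{1+3k}4,\ \frac27+\frac k3,\ \frac13+\frac k9,\ \frac25\Big\},$$

with changes of regime at $k=3/35$, $3/14$ and $3/5$.

## 5 Proofs

Section 5.1 gives an oracle inequality. Sections 5.2 and 5.3 bound the error-complexity from above and from below, and Section 5.4 combines these results.

For $0<\delta\le1$ we always write $\rho=\delta^{1/s}$. The volume of a useful boundary cell at accuracy $\delta$ will turn out to be

$$v(\delta,K)=\begin{cases}\rho^{d-1}\min(\delta,K\rho),&s\le1,\\[4pt] \displaystyle\delta\prod_{l=1}^{d-1}\min(K^{\kappa_l}\delta,\rho)=\min_{0\le l\le d-1}K^{p_l}\delta^{l+1}\rho^{d-1-l},&s>1.\end{cases}$$

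The two expressions for $s>1$ agree because $\kappa_l$ is increasing. The number $\psi(\alpha,K)$ is the solution $\delta$ of $v(\delta,K)=\alpha$. For $0<\varepsilon\le1\le a$,

$$v(\delta,K)\le\min(\delta,\rho),\qquad v(\varepsilon\delta,aK)\le\varepsilon^{3/2}a^{d-1}v(\delta,K).\tag{3}$$

### 5.1 Oracle inequality

We use the standard weighted union bound of model selection, as in Barron, Birgé and Massart (1999).

**Lemma 4** *Let $A=A(\mathcal P,W)\supset S$ and $D=D(W)$. For every $\alpha>0$, almost surely,*

$$\alpha\hat D\le d_1(\hat A_n,S)+\operatorname{mes}(A\setminus S)+\alpha D.\tag{4}$$

*If $\alpha$ and $M$ are as in Theorem 1, then*

$$E_S\,d_1(\hat A_n,S)\le C\big[\operatorname{mes}(A\setminus S)+\alpha D+n^{-1}\big].\tag{5}$$

*Proof.* All observations lie in $S$, so minimality in (1) gives

$$P_n(S\setminus\hat A_n)-\lambda\operatorname{mes}(S\setminus\hat A_n)+\lambda\operatorname{mes}(\hat A_n\setminus S)+\alpha\hat D\le\lambda\operatorname{mes}(A\setminus S)+\alpha D.\tag{6}$$

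This implies (4).

Put $\lambda'=(1+\lambda)/2$ and choose $\theta>0$ with $1-e^{-\theta}=\lambda'\theta$. The density is at least $1$ on $S$, so for $B\subset S$,

$$Ee^{-\theta nP_n(B)}\le e^{-\theta n\lambda'\operatorname{mes}(B)}.$$

Let $N$ be the number of distinct cells in all partitions. Then $\log N\le C(d,T)\log n$, so we may assume $\theta n\alpha\ge\log2N$. Let $Y$ be the maximum of

$$\lambda'\operatorname{mes}(S\setminus A')-P_n(S\setminus A')-\alpha D'$$

over all sets $A'$ of the library, where $D'$ is the number of marked cells. Then

$$Ee^{\theta nY}\le\sum_{j\ge0}N^je^{-\theta n\alpha j}\le2,$$

and hence $EY\le(\log2)/(\theta n)$. By (6),

$$(\lambda'-\lambda)\operatorname{mes}(S\setminus\hat A_n)+\lambda\operatorname{mes}(\hat A_n\setminus S)\le Y+\lambda\operatorname{mes}(A\setminus S)+\alpha D.$$

Taking expectations proves (5). □

### 5.2 An upper bound for the theoretical error-complexity

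The harmonic sums arise from Gaussian elimination with rounding. Each step removes one dimension, so that the next step has a finer grid available.

**Lemma 5** *For every $g\ne0$ there is a frame with rows $u_1,\dots,u_d$ such that*

$$g=\sum_{l=1}^da_lu_l,\qquad|a_1|=\|g\|_\infty,\qquad|a_l|\le\|g\|_\infty M^{-\kappa_{l-1}}.$$

*Proof.* Start with $g_1=g$ and $I_1=\{1,\dots,d\}$. Suppose that $g_l$ is supported on a set $I_l$ of $j=d-l+1$ indices. Let $a_l$ be a coordinate of $g_l$ of largest modulus, with index $i_l\in I_l$. Obtain $u_l$ by rounding the coordinates of $g_l/a_l$ to the nearest multiples of $1/q_j$. If $a_l=0$ or $j=1$, take $u_l=e_{i_l}$.

Then $u_l\in U_M$, and $g_{l+1}=g_l-a_lu_l$ is supported on $I_{l+1}=I_l\setminus\{i_l\}$. For $l<d$,

$$\|g_{l+1}\|_\infty\le|a_l|M^{-1/(d-l)}.$$

With its columns in the order $i_1,\dots,i_d$, the resulting matrix is triangular with unit diagonal. □

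**Lemma 6** *Let $1/(T+1)\le s\le2$, $S\in\mathcal S_s$ and $v(\delta,M)\ge1/n$. There is $A=A(\mathcal P,W)\supset S$ with*

$$\operatorname{mes}(A\setminus S)\le C\delta,\qquad D(W)\le C\delta/v(\delta,M).$$

*Proof.* We may assume that $\delta$ is below a small constant, since otherwise $A=R$ will do. Place the origin at $\mu$ and put $\varphi(x)=\|x\|-h(x)$. The set $\{|\varphi|\le r\}$ has measure $O(r)$. By (3), $\delta$ and $\rho$ are at least $1/n$, so all side lengths used below are available up to constant factors.

Call a cell *active* if it meets $\partial S$. Any other cell lies inside or outside $S$, and is marked accordingly. Active dyadic cubes of a small side $r$ lie in $\{|\varphi|\le Cr^{\min(s,1)}\}$. Hence repeated subdivision of the active cubes, down to side $r$, creates altogether

$$O\big(r^{\min(s,1)-d}\big)\tag{7}$$

cells.

*The case $s>1$.* Subdivide down to side $\asymp\rho$. This creates $O(\rho^{1-d})$ cells, and $\rho^{1-d}\le\delta/v(\delta,M)$.

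Let $Q$ be an active cube, $x_0\in Q\cap\partial S$ and $g=\nabla\varphi(x_0)$. The gradient of $h$ is orthogonal to $x_0$. It is bounded on the sphere because it is Hölder continuous and vanishes at a maximum of $h$. Thus $1\le\|g\|\le C$, and

$$\varphi(x)=g\cdot(x-x_0)+O(\delta),\qquad x\in Q.$$

Change to the frame of Lemma 5, with coordinates $y_l=u_l\cdot x$. For $l\ge2$, split the coordinate $y_l$ uniformly into intervals of length $\asymp\min(M^{\kappa_{l-1}}\delta,\rho)$. On each resulting cell the terms $a_ly_l$, $l\ge2$, vary by $O(\delta)$. So on this cell

$$\varphi=a_1y_1+\text{const}+O(\delta),\qquad|a_1|\asymp1.$$

One skew split in the direction $u_1$ therefore gives a part which contains the cell's intersection with $S$ and lies in $\{\varphi\le C\delta\}$. We mark this part if it is nonempty. The number of these marked parts is at most

$$C\rho^{1-d}\prod_{l=1}^{d-1}\frac{\rho}{\min(M^{\kappa_l}\delta,\rho)}=\frac{C\delta}{v(\delta,M)}.$$

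*The case $s\le1$.* Put $\ell=\min(\delta,M\rho)$, so that $\rho\le\ell\le\delta$. Define $w_0=\ell$ and $w_{k+1}=\max(\ell w_k,\rho)$. Since $\ell^{T+1}\le\rho^{s(T+1)}\le\rho$, we have $w_T=\rho$.

For $\rho\le w\le\ell$, call a set within distance $O(\ell)$ of $\partial S$ a *$w$-tube* if on it $\|x\|$ varies by $O(\ell)$ and $\bar x$ varies by $O(w)$. The implied constants may increase at each of the $T$ stages below. A $w$-tube has volume $O(\ell w^{d-1})$. Covering the sphere with caps of radius $w$, and using $w^s\ge\ell$, we see that $\partial S$ is covered by

$$O(w^{s+1-d}/\ell)\tag{8}$$

$w$-tubes.

At stage $0$ we subdivide the active cubes down to side $\asymp\ell$. We will ensure that after stage $k$ every active cell is a $w_k$-tube, and every $w_k$-tube meets $O(1)$ active cells. This holds for $k=0$.

Let $P$ be active after stage $k$. Take $x\in P\cap\partial S$, and let $x_i$ be a coordinate of largest modulus. For $j\ne i$ let $z_j$ be a multiple of $1/M$ nearest to $x_j/x_i$. Change to the frame with rows $e_i$ and $e_j-z_je_i$, $j\ne i$. The edge directions of this frame are

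$$a=e_i+\sum_{j\ne i}z_je_j\qquad\text{and}\qquad e_j,\quad j\ne i.$$

For $w_{k+1}\le w\le w_k$, consider the dyadic grid of parallelepipeds with length $\asymp\ell$ along $a$ and $\asymp w$ along the other edges. For $y\in P$, the vector $a$ is within $O(1/M+w_k)$ of a multiple of $\bar y$. Since $\ell/M+\ell w_k\le2w$, every parallelepiped which meets $P$ is a $w$-tube. Its volume is $\asymp\ell w^{d-1}$. Comparing volumes, any given $w$-tube meets $O(1)$ of these parallelepipeds.

Split $P$ by the grid with $w=w_k$, which gives $O(1)$ nonempty cells. Then repeatedly halve the $d-1$ short sides of the active cells, until $w\asymp w_{k+1}$. At each width $w$, a $w$-tube meets $O(1)$ active cells of stage $k$, and hence $O(1)$ cells of width $w$. This proves the induction step. It also shows that (8) bounds the number of active cells of width $w$.

After stage $T$ we mark the remaining active cells. They are $\rho$-tubes meeting $\partial S$, so they lie in $\{|\varphi|\le C\delta\}$.

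Every subdivided cell has produced $O(1)$ nonempty cells. For $s<1$ the bounds (8) form a geometric series over the dyadic widths, and for $s=1$ there is only one width. The contribution (7) of stage $0$ is $O(\ell^{s-d})$, and $\ell^{s-d}\le\rho^{s+1-d}/\ell$. The total number of nonempty cells is therefore

$$O(\rho^{s+1-d}/\ell)=O(\delta/v(\delta,M)).\qquad\square$$

### 5.3 A lower bound for the theoretical error-complexity

We first show that, for most vectors, no set of directions allows a much better expansion than that of Lemma 5. The argument is a first moment bound of the kind used in multiplicative Diophantine approximation; compare Gallagher (1962).

For a unit vector $\nu$ and linearly independent $u_1,\dots,u_l$, where $l\le d-1$, put $\eta_0=\pi_0=1$ and

$$\eta_j=\operatorname{dist}\big(\nu,\operatorname{span}(u_1,\dots,u_j)\big),\qquad\pi_l=\eta_1\cdots\eta_l,\qquad Z_l=\pi_{l-1}\,\eta_l^{\,d-l}.$$

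Then

$$\pi_l^{\,d-l}=Z_l\,\pi_{l-1}^{\,d-l-1}.\tag{9}$$

**Lemma 7** *Consider at most $N$ linearly independent $l$-tuples, and put $\Lambda=2+\log N$. If $\nu$ is uniform on the sphere and $0<\varepsilon<1$, then*

$$\Pr\big(Z_l\le\varepsilon N^{-1}\Lambda^{-l}\text{ for some tuple}\big)\le C\sqrt\varepsilon .$$

*Proof.* Fix a tuple and put $\xi_j=\eta_j/\eta_{j-1}$, so that $Z_l=\prod_{j\le l}\xi_j^{d-j}$. Write $\nu$ as a normalized Gaussian vector, in an orthonormal basis adapted to the successive spans. This shows that the $\xi_j$ are independent, and that $\xi_j$ is distributed as the length of the last $d-j$ coordinates of a uniform unit vector in $\mathbf R^{d-j+1}$. Hence $\Pr(\xi_j^{d-j}\le x)\le Cx$.

With $\beta=1-1/\Lambda\ge1/2$ we obtain $EZ_l^{-\beta}\le(C\Lambda)^l$. By Markov's inequality the probability in question is at most

$$N(C\Lambda)^l\big(\varepsilon N^{-1}\Lambda^{-l}\big)^\beta\le C^l\sqrt\varepsilon\,(N\Lambda^l)^{1/\Lambda}\le C^le^{l+1}\sqrt\varepsilon.\qquad\square$$

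**Lemma 8** *Let $L\ge L_0$ and $0<\delta\le1/4$. There is $S_\delta\in\mathcal S_s$ such that every $(D,K)$-set $A$ satisfies*

$$d_1(A,S_\delta)+DV\ge c\delta,\tag{10}$$

*where $V=v(\delta,K)$ for $s\le1$ and $V=v(\delta,K\log3K)$ for $s>1$. For $s>1$ and the sets of Theorem 2(ii), inequality (10) holds with $V=\delta^dm\log^{d-1}3m$.*

*Proof.* The support will have a concave dent covered with bumps of width $\rho$ and height $\delta$. A convex cell which serves many bumps must then have a large part outside the support. A cell which serves few bumps is limited by its facet directions.

*Step 1: the support.* Place the origin at the centre of $R$. For $x_d>0$ put

$$t=(x_1,\dots,x_{d-1})/x_d,\qquad z=-1/x_d,\qquad\zeta=4+z-\|t\|^2 .$$

Let $b_0:\mathbf R\to[0,1]$ be smooth and $1$-periodic, equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,3/4]$. Put $b(t)=\prod_ib_0(t_i/\rho)$. Let $\chi$ be a fixed smooth function from the sphere to $[0,1]$, supported in $\{x_d>0,\|t\|<1/2\}$ and equal to $1$ on $\{x_d>0,\|t\|\le1/4\}$. Define $S_\delta$ by the radial function

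$$h=\chi\,\frac{\sqrt{1+\|t\|^2}}{4-\|t\|^2-\delta b(t)}+\frac{1-\chi}4 .$$

The derivatives of $\delta b$ of order $j=0,1,2$ are $O(\rho^{s-j})$, so its Hölder norm of index $s$ is bounded by a constant depending only on $d$. Also $1/4\le h\le1/3$. Thus $S_\delta\in\mathcal S_s$ for $L\ge L_0(d)$.

Let $\Omega=[0,1/(4\sqrt d)]^{d-1}$, and let $\Gamma$ be the polytope $\{x:t\in\Omega,\ 1/8\le x_d\le1/2\}$. Then

$$S_\delta\cap\Gamma=\{x\in\Gamma:\zeta\le\delta b(t)\}.$$

The projective map $x\mapsto(t,z)$ is bi-Lipschitz on $\Gamma$, and both it and its inverse preserve convexity there. The function $\zeta$ is concave in $(t,z)$.

*Step 2: the test set.* Let $U$ consist of the unit vectors, with both signs, in the directions used by $A$, the coordinate directions, and the facet directions of $\Gamma$. The radial direction over $t$, and the unit normal $\nabla_x\zeta/\|\nabla_x\zeta\|$ of the surface $\{\zeta=0\}$ over $t$, are

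$$e(t)=\frac{(t,1)}{\|(t,1)\|},\qquad\nu(t)=\frac{(-2t,\ 4+\|t\|^2)}{\|(-2t,\ 4+\|t\|^2)\|}.$$

Both are bi-Lipschitz maps of $\Omega$ into the sphere. For a small constant $c_1$, call $t$ *good* under the following condition.

- For $s\le1$: $|u\cdot e(t)|\ge c_1/K$ for all $u\in U$.
- For $s>1$: with $\nu=\nu(t)$, we have $Z_l\ge c_1(K\log3K)^{-l}$ for all $l\le d-1$ and all independent $l$-tuples from $U$.
- For Theorem 2(ii): with $\nu=\nu(t)$, we have $Z_l\ge c_1/(m\log^l3m)$ for all $l\le d-1$ and all independent $l$-tuples drawn from one system together with the coordinate directions and those of $\Gamma$.

In the first case, a uniform unit vector violates the condition with probability $O(c_1)$. In the other cases there are $O(K^l)$ and $O(m)$ tuples, respectively, and Lemma 7 applies. We may therefore fix $c_1$ so that the points which are not good occupy at most a fraction $4^{1-d}/2$ of $\Omega$. Since $b=1$ on at least a fraction $4^{1-d}$, the set

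$$G=\{x\in\Gamma:\ t\text{ is good},\ b(t)=1,\ 0<\zeta<\delta\}$$

satisfies $G\subset S_\delta$ and $\operatorname{mes}(G)\ge c\delta$.

For good $t$, induction with (9) and (2) gives, in the second and third cases respectively,

$$\pi_l\ge c\,(K\log3K)^{-p_l}\quad(0\le l\le d-1),\qquad\quad\pi_{d-1}\ge c/(m\log^{d-1}3m).\tag{11}$$

We will prove that every polyhedron $P$ of $A$ satisfies

$$\operatorname{mes}(P\cap G)\le C\operatorname{mes}(P\setminus S_\delta)+CV.\tag{12}$$

Summing over the polyhedra gives

$$c\delta\le\operatorname{mes}(G)\le\operatorname{mes}(S_\delta\setminus A)+C\operatorname{mes}(A\setminus S_\delta)+CDV,$$

which is (10).

*Step 3: wide cells and high cells.* Put $P'=\{x\in P\cap\Gamma:\zeta>0\}$. This set contains $P\cap G$ and is convex in both coordinate systems. Let $\omega$ be its volume in the coordinates $(t,z)$.

Suppose that $P'$ has width $w\ge4d\rho$ in some coordinate $t_i$. By the Brunn–Minkowski theorem, the volume of its section at $t_i$ is a unimodal function of $t_i$. The maximum is at most $d\omega/w$, as one sees by taking the two cones over a largest section. The total variation is therefore at most $2d\omega/w$. Comparing averages within each period, the stripes $t_i/\rho\in[1/2,3/4]+\mathbf Z$ contain a part of $P'$ of volume at least

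$$\frac\omega4-\frac\rho4\cdot\frac{2d\omega}w\ge\frac\omega8 .$$

On these stripes $b=0$, so this part lies outside $S_\delta$, and (12) follows.

Suppose next that $\zeta>2\delta$ at some point of $P'$. Shrink $P'$ towards this point by the factor $1/2$, in the coordinates $(t,z)$. By concavity, $\zeta>\delta$ on the resulting subset of $P'$. This subset has volume $2^{-d}\omega$ and lies outside $S_\delta$, so (12) follows again.

We may now assume that $P'$ has width at most $4d\rho$ in every $t_i$, and that $\zeta\le2\delta$ on $P\cap\Gamma$. We may also assume that $P$ meets $G$, at a point lying over some good $t_0$. It remains to show that $\operatorname{mes}(P')\le CV$.

*Step 4: narrow cells, $s>1$.* Let $x_0$ be the point over $t_0$ with $\zeta=0$, and let $\nu=\nu(t_0)$. Since $\delta\le\rho$, the set $P'$ lies in an axis-parallel cube $Q$ of side $C\rho$ centred at $x_0$. Since $\rho^2\le\delta$, Taylor's formula for $\zeta$ gives

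$$\nu\cdot(x-x_0)\le C\delta\ \text{ on }P\cap\Gamma\cap Q,\qquad\nu\cdot(x-x_0)\ge-C\delta\ \text{ on }P'.$$

Let $x^*$ maximize $\nu\cdot x$ over the polytope $P\cap\Gamma\cap Q$. By linear programming duality and Carathéodory's theorem for cones,

$$\nu=f_1+\dots+f_k,$$

where the $f_i$ are linearly independent positive multiples of outer normals of constraints active at $x^*$. We have $k=d$, since otherwise $Z_k=0$ and $t_0$ would not be good. For $x\in P'$ the numbers $f_i\cdot(x^*-x)$ are nonnegative, and their sum is at most $C\delta$. Hence

$$0\le f_i\cdot(x^*-x)\le C\delta,\qquad x\in P',\quad i=1,\dots,d.\tag{13}$$

Order the vectors so that $f_j$ is the farthest of the remaining ones from $E_{j-1}=\operatorname{span}(f_1,\dots,f_{j-1})$, and call this distance $r_j$. Then

$$\eta_{j-1}=\operatorname{dist}(\nu,E_{j-1})\le d\,r_j .$$

By (13), the orthogonal projection of $P'$ onto $E_{l+1}$ has volume at most $(C\delta)^{l+1}/(r_1\cdots r_{l+1})$. Its projection onto the orthogonal complement has diameter $O(\rho)$. Therefore

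$$\operatorname{mes}(P')\le C\,\delta^{l+1}\rho^{d-1-l}/\pi_l,\qquad0\le l\le d-1.$$

Insert (11) and minimize over $l$, or take $l=d-1$ for Theorem 2(ii). This gives $\operatorname{mes}(P')\le CV$.

*Step 5: narrow cells, $s\le1$.* Let $e=e(t_0)$. The set $P'$ lies in a cylinder of radius $C_1\rho$ around the line $\mathbf Re$. Take $x,y\in P'$ with $\ell=e\cdot(y-x)>0$. Then

$$y-x=\ell e+O(\rho),\qquad\zeta(y)-\zeta(x)\ge c\ell-C\rho.$$

Since $0<\zeta\le2\delta$ on $P'$ and $\rho\le\delta$, we get $\ell\le C\delta$.

The midpoint $o$ of $x$ and $y$ lies in $P'$, and in the same way $\zeta(o)\ge c\ell/2-C\rho$. Let $o'$ be obtained by moving $o$ a distance $3C_1\rho$ orthogonally to $e$. Then $o'\notin P'$. If $\ell\ge C_2\rho$ with $C_2$ large, then either $o'\notin\Gamma$ or $\zeta(o')>0$. In both cases $o'\notin P\cap\Gamma$.

Thus $o'$ violates a constraint $u\cdot x\le a$ of $P\cap\Gamma$, with $u\in U$, and so $u\cdot o>a-3C_1\rho$. Since $x$ and $y$ satisfy this constraint, $|u\cdot(y-x)|\le6C_1\rho$. It follows that $\ell\,|u\cdot e|\le C\rho$, and because $t_0$ is good, $\ell\le CK\rho$. The last bound also holds when $\ell<C_2\rho$. We conclude that

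$$\operatorname{mes}(P')\le C\rho^{d-1}\min(\delta,K\rho)=CV.\qquad\square$$

### 5.4 Finishing the proofs

*Proof of Theorem 1.* Apply Lemma 6 with $\delta=\psi(n^{-1}\log n,M)$. Then $v(\delta,M)=n^{-1}\log n$, and all three terms in (5) are $O(\delta)$. □

*Proof of Theorem 2.* In each case apply Lemma 8, with $4\delta$ equal to the expression which multiplies $c$ in the statement. Then $\delta\le1/4$ and $V\le\alpha$. □

*Proof of Theorem 3.* If $\alpha>1$, then $\hat A_n$ is empty and the claim is immediate.

Let $\alpha<c_0/n$, where $c_0$ is a small constant. Compare $\hat A_n$ with the union of the finest dyadic cubes which contain observations. This union has at most $n$ cells and volume at most $1/n$. Hence $\operatorname{mes}(\hat A_n)\le1/n+c_0/\lambda$. The volume of $S$ is bounded below, and so is the error when $c_0$ is small and $n$ is large.

Finally, let $c_0/n\le\alpha\le1$. Put

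$$\alpha'=\max(\alpha,1/n),\qquad\delta'=\psi(\alpha',M),\qquad\Lambda=\log3M.$$

Take $S=S_{\varepsilon\delta'}$ with $\varepsilon\le1/4$, and write $\Delta=d_1(\hat A_n,S)$. Lemma 6 at accuracy $\delta'$, together with (4), gives

$$\alpha'\hat D\le C(\Delta+\delta').$$

The estimate is a $(\hat D,CM)$-set, so Lemma 8 and (3) give

$$c\varepsilon\delta'\le\Delta+C\varepsilon^{3/2}\Lambda^{d-1}\alpha'\hat D\le\Delta+C\varepsilon^{3/2}\Lambda^{d-1}(\Delta+\delta').$$

Choose $\varepsilon=c_2\Lambda^{-2(d-1)}$, with $c_2$ so small that $C\varepsilon^{1/2}\Lambda^{d-1}\le\min(c/2,1)$. Then $\Delta\ge c\varepsilon\delta'/4$. Since $\delta'\ge\psi(1/n,M)$, the theorem follows. □

## References

Barron, A., Birgé, L. and Massart, P. (1999), 'Risk bounds for model selection via penalization', *Probab. Theory Relat. Fields* **113**, 301–413.

Binev, P., Cohen, A., Dahmen, W. and DeVore, R. (2014), 'Classification algorithms using adaptive partitioning', *Ann. Statist.* **42**, 2141–2163.

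Blanchard, G., Schäfer, C., Rozenholc, Y. and Müller, K.-R. (2007), 'Optimal dyadic decision trees', *Machine Learning* **66**, 209–241.

Blaser, R. and Fryzlewicz, P. (2016), 'Random rotation ensembles', *J. Mach. Learn. Res.* **17**(4), 1–26.

Cattaneo, M. D., Chandak, R. and Klusowski, J. M. (2024), 'Convergence rates of oblique regression trees for flexible function libraries', *Ann. Statist.* **52**, 466–490.

Chandrasekaran, V., Wakin, M. B., Baron, D. and Baraniuk, R. G. (2009), 'Representation and compression of multidimensional piecewise functions using surflets', *IEEE Trans. Inform. Theory* **55**, 374–400.

Chatterjee, S. and Goswami, S. (2021), 'Adaptive estimation of multivariate piecewise polynomials and bounded variation functions by optimal decision trees', *Ann. Statist.* **49**, 2531–2551.

Donoho, D. L. (1997), 'CART and best-ortho-basis: A connection', *Ann. Statist.* **25**, 1870–1911.

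Donoho, D. L. (1999), 'Wedgelets: Nearly minimax estimation of edges', *Ann. Statist.* **27**, 859–897.

Gallagher, P. (1962), 'Metric simultaneous Diophantine approximation', *J. London Math. Soc.* **37**, 387–390.

Klemelä, J. (2004), 'Complexity penalized support estimation', *J. Multivariate Anal.* **88**, 274–297.

Korostelev, A. P. and Tsybakov, A. B. (1993), *Minimax Theory of Image Reconstruction*, Lecture Notes in Statistics 82, Springer.

Scott, C. and Nowak, R. D. (2006), 'Minimax-optimal classification with dyadic decision trees', *IEEE Trans. Inform. Theory* **52**, 1335–1353.

Velisavljević, V., Beferull-Lozano, B., Vetterli, M. and Dragotti, P. L. (2006), 'Directionlets: Anisotropic multidirectional representation with separable filtering', *IEEE Trans. Image Process.* **15**, 1916–1933.

Xu, Z., Ghosh, S. and Tan, Y. S. (2026), 'On the statistical optimality of optimal decision trees', arXiv:2603.05340.
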